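# How Far Symmetric Predictive Maps Can Generalize in Directed State Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

A temporally symmetric learning rule yields a successor representation (SR) that transfers well to new navigational goals, but Keck et al. (2024) saw this benefit reversed in a simulation on a directed graph. Here, we determine how much failure symmetry itself can force. We consider deterministic, strongly connected environments with $n$ states and arbitrary symmetric maps, a class that includes the converged symmetrized SR. A map supports a start–goal pair if its value increases at every step of some route between them. We prove that every environment has a symmetric map, not necessarily an SR, that leaves at most $\lfloor (n-1)^2/4\rfloor$ pairs unsupported, and that no symmetric map does better on a one-way ring. In a circular corridor with one-way doors, a softmax agent using any symmetric map needs exponential time on nearly a quarter of all pairs, at every temperature. We also characterize the environments in which no pair has to be lost. Finally, a symmetric map plus a single rank-one term suffices for greedy navigation in every environment, with routes of at most twice the diameter. This construction uses exponentially large values. We prove that logarithmic precision, or routes within a constant factor of optimal, can require a correction of polynomial rank.

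# 1 Introduction

The successor representation summarizes which states an agent expects to visit (Dayan, 1993), and is an influential model of hippocampal place cells (Stachenfeld et al., 2017). Once it is stored, a new goal can be approached by climbing the corresponding column of the matrix. It can be acquired by local plasticity in a recurrent network (Fang et al., 2023). Plasticity at the recurrent synapses of CA3, however, can be insensitive to the order of pre- and postsynaptic activity (Mishra et al., 2016).

Keck et al. (2024) showed that such a rule learns the SR of symmetrized dynamics. In their simulations this improved transfer to new goals in grid worlds, where each move can be undone, and impaired it on a directed graph with 17 nodes. The second observation has two possible readings. The failure could be due to the particular rule and training data, in which case a better symmetric learner would remove it. Or it could be unavoidable for any representation that scores a pair of states without regard to their order.

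Existing theory does not decide between them. Symmetric distances cannot approximate directed ones, which motivates work on quasimetric representations (Mémoli et al., 2016; Wang and Isola, 2022). Navigation asks for much less, namely a route along which the represented distance decreases. This is the notion of a greedy embedding (Papadimitriou and Ratajczak, 2005), and every connected undirected graph has one in the hyperbolic plane (Kleinberg, 2007). For directed graphs, asymmetric embeddings have been assessed empirically (Gopalakrishnan et al., 2020; Kovács and Palla, 2022). Work on partially navigable graphs fixes the metric and chooses the edges (Avi and Musco, 2026), whereas an animal has to accept the edges and can only choose its map.

The closest theorem we know is due to Bessy et al. (2024). They order the vertices of any strongly connected digraph so that about $n^2/36$ pairs are joined by forward paths. Placing the states on a line in that order gives a symmetric map that serves these pairs.

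Here, we allow all symmetric maps and find the exact worst case: three quarters of the pairs can always be supported, and asymptotically no more. We then show that the obstruction survives noisy action selection, identify the environments in which it is absent, and ask how much asymmetry is needed to remove it.

# 2 Results

## 2.1 Symmetric maps and ascending routes

An *environment* is a strongly connected directed graph on $n\ge 2$ states, whose edges are the available moves. Loops, that is, actions that leave the agent in place, are allowed. A *task* is an ordered pair $(s,g)$ of distinct states.

A *map* is a real $n\times n$ matrix $K$. Given the goal $g$, the agent values the state $s$ at

$$V_g(s)=f_g\big(K(s,g)\big),\tag{1}$$

where $f_g$ is any strictly increasing function. The map is *symmetric* if $K=K^T$. The limit of symmetric TD-learning is of this form for every discount factor and every distribution of experience that covers all states (Section 4.1). So is any representation that ranks states by their distance to the goal in a metric space.

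A directed path $s=s_0,\dots,s_k=g$ is an *ascending route* if

$$K(s_0,g)<K(s_1,g)<\dots<K(s_k,g).\tag{2}$$

If such a route exists, the map *supports* the task. A greedy agent that can always stay in place solves only supported tasks. The classical SR of any irreducible policy supports all tasks (Section 4.2).

## 2.2 Symmetry costs a quarter of the tasks in the worst case

The obstruction is already visible on a one-way triangle $a\to b\to c\to a$. Its three tasks of length two require

$$K(a,c)<K(b,c),\qquad K(b,a)<K(c,a),\qquad K(c,b)<K(a,b),\tag{3}$$

which is contradictory if $K$ is symmetric. One might expect such conflicts to accumulate in a graph with many overlapping cycles until almost nothing is supported. They do not. Writing $U(G,K)$ for the number of unsupported tasks, we prove in Appendix A that

$$\max_{G\text{ with }n\text{ states}}\ \min_{K=K^T}\ U(G,K)=\left\lfloor\frac{(n-1)^2}{4}\right\rfloor.\tag{4}$$

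The maximum is attained by the one-way ring. Thus, no choice of training data, discount or learning rule lets a symmetric map beat this number on the ring, and no environment is worse.

A greedy agent meets the bound in (4) if it is restricted to one fixed set of moves, the same for all goals. For a greedy agent using all moves, we prove the weaker guarantee that some symmetric map solves at least one of $(s,g)$ and $(g,s)$ for every pair. On the ring with loops, the optimum is attained by the symmetric TD rule itself, given suitable experience and a discount close to one.

## 2.3 Noisy action selection does not remove the obstruction

The agent of Keck et al. (2024) selects actions by a softmax, so it can move against its map. On a plain ring this is enough to escape. However, a small change of the environment restores the lower bound.

Consider a circular corridor that is divided by $m$ one-way doors into rooms of length $\ell$, so that $n=m\ell$. There are four actions: one moves forward, one stays, and two move backward within the room. We show in Appendix B that every symmetric map has at least $\left(\frac14-\frac{3}{2m}\right)n^2$ tasks on which

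$$\mathbb P[\text{the goal is reached within }t\text{ steps}]\le t\,2^{-(\ell-2)/4}\tag{5}$$

for all $t$ and all temperatures. For a large fixed number of doors, nearly a quarter of the tasks therefore take time exponential in $n$. Greedy ascent on the classical SR of the uniform policy solves each of them in fewer than $n$ steps.

## 2.4 Many directed environments admit a symmetric map

Reversibility of every move is sufficient for a symmetric map to support all tasks, but it is not necessary. Start with each state in its own group, and repeatedly merge two groups if there is an edge in each direction between them. The two edges need not share their endpoints. We show in Appendix C that some symmetric map supports all tasks if and only if this process ends with a single group.

Even when it does not, the loss is small if the diameter $\Delta$ is small and states have few successors. With at most $A$ successors per state, there is a symmetric map on which the unrestricted greedy agent solves all but $n\Delta(1+A\Delta)$ tasks, each within $2\Delta$ steps.

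## 2.5 One asymmetric synapse is enough to reach every goal

We say that a map has *asymmetry at most $r$* if

$$K(s,g)=K_0(s,g)+\sum_{i=1}^r u_i(s)v_i(g),\qquad K_0=K_0^T.\tag{6}$$

In a bilinear readout, $K_0$ corresponds to symmetrically coupled place cells. Each further term is one unreciprocated synapse between two additional cells, with tuning curves $u_i$ and $v_i$.

A goal-independent bonus $u(s)$ does not help, because $K_0(s,g)+u(s)$ ranks states in the same way as the symmetric map $K_0(s,g)+u(s)+u(g)$. A general rank-one term behaves very differently. In Appendix D we construct, for every environment, a map of asymmetry at most one on which the unrestricted greedy agent solves every task within $2\Delta$ steps.

## 2.6 Limited precision and short routes require more asymmetry

The values in this construction are exponential in the diameter, and its routes can be long even when the goal is close. Appendix E shows that neither feature can be removed in general.

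First, if a map with $b$-bit integer entries supports every task on the one-way ring, then

$$r\ge \frac{n}{5000\,b^2}.\tag{7}$$

At logarithmic precision, the asymmetric part must thus have nearly full rank.

Second, suppose that every task at distance two must have an ascending route of length at most $L$. Then some environments, with an unbounded number of actions, require

$$r\ge c\,n^{1/L},\tag{8}$$

even at unlimited precision. Here $c>0$ is an absolute constant. For shortest routes the bound improves to $n^{1-o(1)}$.

# 3 Discussion

We have found the limit to which navigation with symmetric maps extends beyond symmetric state spaces. In some directed environments, failures of the kind observed by Keck et al. (2024) cannot be trained away, and a fixed number of one-way doors is enough to cause them. At the same time, symmetry alone never forces more than a quarter of the tasks to be unsupported.

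Keck et al. suggested that symmetric and asymmetric representations could be complementary. Our bounds make this quantitative. If the aim is only to arrive, a minimal asymmetric component suffices in principle. Under constraints on precision or route length it may have to grow with the environment, which could be a reason to devote a whole population to it.

The results have several limits. The lower bounds concern agents that rank actions by the value of the next state. Planning, memory, or a direct preference for certain actions can evade them. They apply to the converged symmetrized SR, since an intermediate TD estimate need not have the form (1) with $K$ symmetric. The upper bounds use constructed maps, and only on the ring have we shown that the symmetric TD rule can learn an optimal one.

Two quantitative questions remain open. For a greedy agent using all moves, we locate the worst-case fraction of failures only between $1/4$ and $1/2$, asymptotically. The difficulty is that an additional edge can draw the agent off an ascending route. We also do not know whether the exponents in (7) and (8) are optimal.

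# 4 Methods

## 4.1 Symmetric TD-learning

Let $F(s,s')$ be the frequency of the transition $s\to s'$ during training. It need not come from a stationary policy, so episodic training is included. Put $\bar F=F+F^T$, and let $\Pi$ be the diagonal matrix of its row sums, which we assume positive.

The tabular rule of Keck et al. (2024) with $\alpha=\beta$ applies a TD update to each transition and to its reverse. Its expected update of the SR matrix $M$ is proportional to $\Pi+\gamma\bar FM-\Pi M$. For $0<\gamma<1$, the unique fixed point is

$$M=K\Pi,\qquad K=(\Pi-\gamma\bar F)^{-1}=K^T.\tag{9}$$

The inverse exists by diagonal dominance. A unit reward at $g$ gives $V_g(s)=\Pi_{gg}K(s,g)$, which has the form (1).

## 4.2 Agents

The *greedy agent* moves to a successor of maximal value. It *solves* a task if it reaches the goal however ties are broken. If every state has a loop, a solved task is supported, since otherwise the agent could remain at a state with no strictly better successor. Conversely, if all tasks are supported, every greedy move is a strict ascent, and all tasks are solved within $n-1$ steps.

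The classical SR of an irreducible policy $P$ is positive and satisfies $M(s,g)=\gamma\sum_{s'}P(s,s')M(s',g)$ for $s\ne g$. Some successor therefore has a strictly larger value, so all tasks are supported.

The *softmax agent* with inverse temperature $\theta$ chooses an action leading to $s'$ with probability proportional to $\exp(\theta V_g(s'))$. We include the limits $\theta=0$ and $\theta=\infty$.

In constructions we specify a *cost* $D=-K$, which the agent descends.

# A The worst case for symmetric maps

The *one-way ring* has states $\mathbb Z_n$, edges $s\to s+1$, and possibly loops.

**Theorem 1.** *Let $n\ge2$ and $q(n)=\lfloor(n-1)^2/4\rfloor$.*

*(a) On the one-way ring, every symmetric map leaves at least $q(n)$ tasks unsupported.*

*(b) Every environment with $n$ states has a symmetric map and a strongly connected spanning subgraph such that the greedy agent, restricted to that subgraph, solves all but at most $q(n)$ tasks along ascending routes.*

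We will use that

$$\min_k\left[\binom k2+\binom{n-k}2\right]=\binom{\lceil n/2\rceil}2+\binom{\lfloor n/2\rfloor}2=q(n).\tag{10}$$

## A.1 Lower bound

A symmetric map is a common payoff for two players who each move towards the other. As in the theory of potential games (Monderer and Shapley, 1996), we consider a pair at which this payoff is maximal.

*Proof of Theorem 1(a).* An ascending route repeats no state, so each task on the ring has only one candidate route. Every final segment of an ascending route is ascending.

If no pair of states is supported in both directions, at least $\binom n2\ge q(n)$ tasks are unsupported. Otherwise, choose such a pair $\{a,b\}$ with $K(a,b)$ maximal.

Let $x$ lie strictly inside the arc from $a$ to $b$. Then $(x,b)$ is supported and $K(x,b)>K(a,b)$. By maximality, $(b,x)$ is unsupported. For every $y$ in the arc $(x,b]$, the route from $y$ to $x$ passes through $b$, so $(y,x)$ is unsupported as well.

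If $(a,b]$ has $k$ states, this gives $\binom k2$ unsupported tasks. Exchanging $a$ and $b$, and using $K(a,b)=K(b,a)$, gives $\binom{n-k}2$ more on the other arc. The claim follows from (10). □

## A.2 Upper bound

We first find a cycle that divides the traffic evenly. Balanced cycles also underlie the construction of Bessy et al. (2024). The balance we need follows from the centroid of a tree.

Suppose that each state $s$ has a chosen successor $\sigma(s)\ne s$, its *pointer*, and that iterating $\sigma$ leads every state to the same cycle $C$. Two states outside $C$ belong to the same *branch* if their pointer paths have the same last state before reaching $C$.

**Lemma 1.** *The pointers can be chosen so that there is a single cycle and every branch has at most $n/2$ states.*

*Proof.* Take a spanning tree directed towards a root $c$. Let $S_v$ be the subtree of $v$, and choose $v$ with $|S_v|>n/2$ and $|S_v|$ minimal. The subtree of each child of $v$ has at most $n/2$ states, and so does the complement $O$ of $S_v$.

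If $v=c$, use the tree edges as pointers and let $\sigma(c)$ be any successor other than $c$. The cycle contains $c$, so every branch lies in the subtree of a child.

Otherwise, let $x\to y$ be the last edge of a shortest path from $c$ to $S_v$. Every state in $O$ can reach $c$, and hence $x$, without leaving $O$. On $O$, use as pointers a spanning tree of $O$ directed towards $x$, and set $\sigma(x)=y$. On $S_v$, keep the original tree edges.

All states now lead to $v$, so there is a single cycle, and it contains $v$ and $x$. A pointer path leaves $O$ only from $x$, and leaves the subtree of a child only by stepping to $v$. Hence every branch lies in $O$ or in one such subtree. □

Next we build a map from an ear decomposition (see Bang-Jensen and Gutin, 2009). Let $G'$ be a spanning subgraph whose states are partitioned into directed paths $E_0,E_1,\dots$, called *blocks*. Write $H_j=E_0\cup\dots\cup E_j$, and let $\operatorname{pos}(y)\ge0$ be the number of states preceding $y$ in its block. Assume:

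- **(B1)** For $j\ge1$, every $x\in H_{j-1}$ has a path in $G'$ to the first state of $E_j$ whose other states lie in $H_{j-1}$. Let $\delta_j(x)$ be the least length of such a path.
- **(B2)** Every edge of $G'$ from $H_{j-1}$ to $E_j$ ends at the first state of $E_j$. No edge of $G'$ within a block increases the position by more than one.

Define a symmetric cost by

$$D(x,y)=D(y,x)=\begin{cases}|\operatorname{pos}(x)-\operatorname{pos}(y)|,&x,y\text{ in the same block},\\ 2nj+\delta_j(x)-\operatorname{pos}(y),&x\in H_{j-1},\ y\in E_j.\end{cases}\tag{11}$$

Order the states by block, and within a block by position.

**Lemma 2.** *Under (B1) and (B2), the greedy agent on $G'$ solves every task whose start precedes its goal, and the cost decreases at each step.*

*Proof.* Costs of the first kind in (11) lie in $[0,n)$, and those of the second kind lie in $(2nj-n,2nj+n)$. For a goal $g\in E_j$, the sets

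$$E_j,\quad H_{j-1},\quad E_{j+1},\quad E_{j+2},\quad\dots\tag{12}$$

therefore have strictly increasing ranges of cost, where $H_{-1}=\emptyset$.

Let the agent be at $x\in H_{j-1}$. If $\delta_j(x)>1$, it has no successor in $E_j$ by (B2), and it moves within $H_{j-1}$ so as to reduce $\delta_j$ by one. If $\delta_j(x)=1$, it moves to the first state of $E_j$. At a state of $E_j$ before $g$, the next state of the block is the unique best successor, again by (B2). □

*Proof of Theorem 1(b).* Take pointers as in Lemma 1, and let $C$ have length $m\ge2$. Let $z$ be the state at which a largest branch enters $C$, or any state of $C$ if there are no branches. Starting from $z$, cut $C$ into consecutive arcs $E_0,E_1$ with $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$ states.

For $j\ge2$, as long as states remain, choose an *entrance edge* from $H_{j-1}$ to a state outside it. From that state, follow the pointers until the next step would enter $H_{j-1}$. The states visited form $E_j$.

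Let $G'$ consist of the pointers, the entrance edges and all loops. Each $H_j$ with $j\ge1$ is strongly connected in $G'$, which gives (B1) for $j\ge2$. For $j=1$, one follows $E_0$ to its end. Condition (B2) holds by construction. We use the cost (11).

Fix $g\in E_j$ and a state $y\in E_k$ with $k>j$. The successors of $y$ in $G'$ are $\sigma(y)$, possibly $y$ itself, and first states of later blocks. By (11) and (12), $\sigma(y)$ is the unique best one and is strictly better than $y$. So the agent follows pointers until it is in $H_j$. By Lemma 2, a task can fail only if the first state of $H_j$ on its pointer path lies in $E_j$, after $g$.

We count these tasks. Let the branches have sizes $w_i$, let $w$ be the largest size (zero if there are none), and let $R=\sum_iw_i-w$. Put $\mu=m-1\ge1$, so that $n-1=\mu+w+R$.

- If $g\notin C$, then $s$ lies in the branch of $g$ and comes after $g$ in the order. There are at most $\frac12\sum_iw_i^2$ such tasks.
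- If $s,g\in C$, they lie in the same arc with $s$ after $g$, because $E_1$ leads to the first state of $E_0$. By (10), there are at most $\mu^2/4$ such tasks.
- If $g\in C$ and $s\notin C$, let $y$ be the state where the branch of $s$ enters $C$. Then $g$ precedes $y$ in the same arc. This leaves $\operatorname{pos}(y)\le\mu/2$ goals, and none for the chosen largest branch. There are at most $\mu R/2$ such tasks.

Four times the number of failures is thus at most $2\sum_iw_i^2+\mu^2+2\mu R$. This is at most $(n-1)^2$ provided that

$$2\sum_iw_i^2\le(w+R)^2+2\mu w.\tag{13}$$

If $w\le R$, then $2\sum_iw_i^2\le2w(w+R)\le(w+R)^2$. If $w>R$, then

$$2\sum_iw_i^2\le2w^2+2R^2=(w+R)^2+(w-R)^2.$$

Since $w\le n/2$, we have $w-R\le\mu+1\le2\mu$, and hence $(w-R)^2\le2\mu w$. This proves (13). As the number of failures is an integer, it is at most $q(n)$. □

**Corollary 1.** *Every environment has a symmetric map on which the greedy agent, using all moves, solves at least one of $(s,g)$ and $(g,s)$ for all $s\ne g$.*

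*Proof.* Let $E_0$ be a single state. Let $E_j$ be a shortest path outside $H_{j-1}$ whose first state has an edge from $H_{j-1}$ and whose last state has an edge to $H_{j-1}$. Such a path exists by strong connectivity, as long as states remain. Each $H_j$ is strongly connected, which gives (B1). Minimality of the paths gives (B2) for the whole graph. Now apply Lemma 2. □

## A.3 The symmetric TD rule attains the optimum on the ring

**Proposition 1.** *On the one-way ring with $n\ge3$ and a loop at every state, there are transition frequencies $F$ and a discount $\gamma<1$ for which the map (9) leaves exactly $q(n)$ tasks unsupported.*

*Proof.* Cut the ring into arcs $a_1,\dots,a_{\lceil n/2\rceil}$ and $b_1,\dots,b_{\lfloor n/2\rfloor}$. Give frequency $1$ to the edges within the arcs, and frequency $\varepsilon\in(0,1)$ to the two edges between them. Let $\mathcal L$ be the Laplacian of the resulting weighted undirected ring. Let $\Lambda$ be diagonal, with entry $1$ at $a_1$ and $b_1$ and entry $\varepsilon$ elsewhere.

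If $\gamma\varepsilon/(1-\gamma)\ge2$, the loop frequencies can be chosen so that $(1-\gamma)\Pi=\gamma\Lambda$. Up to normalization, these frequencies can be realized by one-step episodes. Equation (9) then gives $\gamma K=(\mathcal L+\Lambda)^{-1}$.

At $\varepsilon=0$, the right-hand side is block diagonal, with entries $\min(i,j)$ on each arc. Expanding the inverse to first order, the two connecting edges contribute $\varepsilon\,i\cdot1$ and $\varepsilon\,1\cdot j$ to the entry $(a_i,b_j)$. Hence

$$\gamma K(a_i,a_j)=\min(i,j)+O(\varepsilon),\qquad \gamma K(a_i,b_j)=\varepsilon(i+j)+O(\varepsilon^2),$$

and likewise within the second arc. For small $\varepsilon$, all forward tasks within an arc and all tasks between the arcs are supported. By (10), only $q(n)$ tasks remain, and Theorem 1(a) gives equality. □

# B Lower bound for softmax agents

Let $m\ge3$ and $\ell\ge2$. The states $\mathbb Z_{m\ell}$ are divided into rooms $\{i\ell,\dots,i\ell+\ell-1\}$, with $i\in\mathbb Z_m$. The four actions at $x$ lead to $x+1$, $x$, $x^-$ and $x^-$. Here $x^-=x$ at the first state of a room, and $x^-=x-1$ elsewhere.

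**Theorem 2.** *In this environment, every symmetric map has a set of at least $\ell^2(q(m)-m)\ge\left(\frac14-\frac3{2m}\right)n^2$ tasks on which the softmax agent satisfies (5), for all integers $t\ge1$, all $\theta\in[0,\infty]$ and all strictly increasing $f_g$.*

*Proof.* Fix a goal $g$ and $0<\theta<\infty$. Put $w(x)=\exp(\theta V_g(x))$ and $Z(x)=w(x+1)+w(x)+2w(x^-)$.

We first bound the probability of advancing within a room. Number its states consecutively, and let $Q$ be the transition matrix of the agent, killed when it leaves the room. With $\nu(x)=2^{-x}w(x)Z(x)$, we have

$$\nu(x)Q(x,x+1)=2^{-x}w(x)w(x+1)=\nu(x+1)Q(x+1,x).$$

So $Q$ is reversible, and $Q^k(a,x)\le\nu(x)/\nu(a)$ for all $k$. For $a\le x$ in the room, the probability of reaching $x+1$ from $a$ within $t$ steps is therefore at most

$$\sum_{k<t}Q^k(a,x)\frac{w(x+1)}{Z(x)}\le t\,2^{a-x}\,\frac{w(x)w(x+1)}{w(a)^2}.\tag{14}$$

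This includes the case in which $x$ is the last state of the room.

Now let $s$ and $g$ lie in different rooms. Suppose that the agent succeeds within $t$ steps with probability $p>t\,2^{-(\ell-2)/4}$. Then $\tau=t/p$ satisfies $1\le\tau^4<2^{\ell-2}$.

A successful agent first visits the states of the forward arc $[s,g]$ in their natural order. By the strong Markov property, the right-hand side of (14) is at least $p$ whenever $a\le x$ lie in one room and in $[s,g)$. Taking $a=x$ gives $w(x)\le\tau w(x+1)$. Substituting this into the general inequality gives

$$w(a)^2\le\tau^2\,2^{a-x}\,w(x+1)^2.\tag{15}$$

Any $\ell$ consecutive states meet at most two rooms. Applying (15) once or twice, we obtain for every subarc $[a,a+\ell]$ of $[s,g]$ that

$$w(a)^2\le\tau^4\,2^{2-\ell}\,w(a+\ell)^2<w(a+\ell)^2,$$

and thus

$$K(a,g)<K(a+\ell,g).\tag{16}$$

For each offset $j\in\{0,\dots,\ell-1\}$, define a symmetric map on the one-way ring $\mathbb Z_m$ by $K_j(i,i')=K(i\ell+j,\,i'\ell+j)$. By Theorem 1(a), it has at least $q(m)$ unsupported tasks, which we write as $(i+1,i')$. At least $q(m)-m$ of them have $i\ne i'$.

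For such a task, take $g=i'\ell+j$ and any of the $\ell$ starts in room $i$. If (5) failed, (16) would show that $K_j$ supports $(i+1,i')$, a contradiction. Summing over $j$ gives at least $\ell^2(q(m)-m)$ distinct tasks, and $q(m)\ge(m^2-2m)/4$ gives the stated count.

These tasks depend only on $K$. The probability of success within $t$ steps is continuous in the action probabilities, so the bound extends to $\theta=0$ and $\theta=\infty$. □

# C Environments that admit a symmetric map

**Theorem 3.** *For any environment, the following are equivalent.*

*(i) Some symmetric map supports all tasks.*

*(ii) Every maximal sequence of the merges in Section 2.4 ends with a single group.*

*(iii) Some sequence of these merges ends with a single group.*

*Proof.* Assume (i), and suppose that a maximal sequence ends with several groups. Choose $s$ and $g$ in different groups with $K(s,g)$ maximal. An ascending route from $s$ to $g$ starts with an edge $s\to s'$ for which $K(s',g)>K(s,g)$. By maximality, $s'$ lies in the group of $g$. By symmetry, $g$ also has an edge into the group of $s$. The two groups can be merged, a contradiction. Hence (ii) holds, and (ii) implies (iii).

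Assume (iii). We show by induction that each group has a nonnegative symmetric cost for which every task in the group has a descending route inside the group. This is trivial for single states. Let $X$ and $Y$ be merged, with costs $D_X$ and $D_Y$. Choose $a\in X$ with an edge into $Y$, and $b\in Y$ with an edge into $X$. Keep the existing costs, choose $B$ larger than all of them, and set

$$D(x,y)=D(y,x)=B+D_X(x,a)+D_Y(y,b)\qquad(x\in X,\ y\in Y).$$

To go from $x$ to $y$, descend to $a$ inside $X$, cross into $Y$, and descend to $y$ inside $Y$. The cost $D(\cdot,y)$ falls at every step. The opposite direction uses $b$ in the same way. □

The next two constructions send the agent through a hub, a standard device in directed routing (see Cowen and Wagner, 2004). Their content is that these routes can be encoded in a map with little or no asymmetry.

Fix a state $c$. Let $d^-(s)$ be the distance from $s$ to $c$, and $d^+(s)$ the distance from $c$ to $s$. Fix a shortest-path tree directed away from $c$. Each state counts as its own ancestor. Two states are *comparable* if one is an ancestor of the other.

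**Proposition 2.** *If an environment has diameter $\Delta$ and at most $A$ successors per state, there is a symmetric map on which the greedy agent, using all moves, solves all but at most $n\Delta(1+A\Delta)$ tasks within $2\Delta$ steps.*

*Proof.* Number the states by $\rho(s)\in\{1,\dots,n\}$ in order of nondecreasing $d^-$. Set $D(s,g)=|d^+(s)-d^+(g)|$ for comparable states, and $D(s,g)=\Delta+\rho(s)+\rho(g)$ otherwise.

From $s$, repeatedly taking the successor with least $\rho$ gives a shortest path to $c$. Let $N_s$ consist of $s$ and all successors of the states on this path other than $c$. Then $|N_s|\le1+A\Delta$. Discard the goals that are proper ancestors of a state in $N_s$. There are at most $\Delta(1+A\Delta)$ of them.

For any other goal $g$, the only states in $N_s$ comparable with $g$ are its ancestors. The agent therefore follows the path above until it moves to an ancestor of $g$, which happens at $c$ at the latest. The successors of a proper ancestor have depth at most $d^+(g)$, so none is a proper descendant of $g$. The agent then follows the tree to $g$. It takes at most $d^-(s)+d^+(g)\le2\Delta$ steps. □

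# D A rank-one correction supports all tasks

**Theorem 4.** *Every environment of diameter $\Delta$ has a map of asymmetry at most one on which the greedy agent, using all moves, solves every task along an ascending route of at most $2\Delta$ steps. Its entries can be taken to be integers of absolute value less than $(\Delta+2)^{2\Delta+2}$.*

*Proof.* Use the hub and the tree of Appendix C. Put $T=\Delta+2$ and $x_s=T^{d^-(s)}$. Let $\chi(s,g)$ be $0$ for comparable states and $1$ otherwise. Define

$$D(s,g)=x_sx_g\Big[\max\{d^+(s)-d^+(g),0\}+\chi(s,g)\Big]+\frac{|d^+(s)-d^+(g)|}{T}.\tag{17}$$

Since $\max\{a-b,0\}=a-\min\{a,b\}$, subtracting the single product $\big(x_sd^+(s)\big)\,x_g$ leaves a symmetric matrix. So the asymmetry is at most one.

If $s$ is an ancestor of $g$, the bracket vanishes and

$$D(s,g)=\frac{d^+(g)-d^+(s)}{T}<1.$$

Otherwise the bracket lies between $1$ and $\Delta+1$, so that

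$$1\le x_sx_g\le D(s,g)<T\,x_sx_g.\tag{18}$$

Thus all ancestors of $g$ are preferred to all other states, and deeper ancestors are preferred to shallower ones. Among the other states, (18) shows that a smaller value of $d^-$ is always preferred.

Until it reaches an ancestor, the agent therefore reduces $d^-$ at each step. The hub is an ancestor of every goal, so this takes at most $d^-(s)$ steps. The agent then follows the tree for at most $d^+(g)$ steps. The cost falls throughout, and $-TD$ has integer entries of the stated size. □

# E Lower bounds on the asymmetry

## E.1 Limited precision

We use the inequality $(\operatorname{tr}X)^2\le\operatorname{rank}(X)\,\|X\|_F^2$ for real square matrices. It follows by bounding the trace by the sum of the singular values and applying Cauchy–Schwarz. Its use for nearly diagonal matrices is standard (Alon, 2009).

**Theorem 5.** *Let $n\ge3$. If a map with entries in $\{0,\dots,2^b-1\}$ and asymmetry at most $r$ supports all tasks on the one-way ring, then $r\ge n/(5000\,b^2)$.*

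*Proof.* Write $N(s,g)=K(s+1,g)-K(s,g)$, and call this increment *regular* if $s\notin\{g-1,g\}$. Since $(g+1,g)$ is supported, the regular increments of column $g$ are positive. Their sum is

$$J_g=K(g-1,g)-K(g+1,g)\in[1,2^b).$$

Call $y$ a *peak* if $J_{y-1},J_{y+1}\le2J_y$. From a state that is not a peak, one can move to a neighbour at which $J$ more than doubles. So every state is within cyclic distance $b-1$ of a peak, and there are at least $n/(2b)$ peaks. At least $n/(2b^2)$ of them have $J_y$ in a common interval $[\lambda,2\lambda)$. Among these, choose greedily a set $Y$ with pairwise cyclic distances at least three. Each choice excludes at most five candidates, so $|Y|\ge n/(10b^2)$.

For $x,y\in Y$, define

$$\begin{aligned}X(x,y)&=(e_{x+1}-e_x)^T(K-K^T)(e_y-e_{y-1})\\&=N(x,y)-N(x,y-1)-N(y-1,x+1)+N(y-1,x).\end{aligned}\tag{19}$$

By (6), $X$ has rank at most $2r$. On the diagonal,

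$$X(y,y)=-J_y-N(y,y-1)-N(y-1,y+1).$$

The last two increments are regular, and $J_{y\pm1}<4\lambda$. Hence $\lambda\le-X(y,y)\le10\lambda$.

Off the diagonal, all four increments in (19) are regular, so $|X(x,y)|\le12\lambda$. Summing the first two increments over $x$ and the last two over $y$ also gives

$$\sum_{x\ne y}|X(x,y)|\le\sum_{y\in Y}\big(2J_y+J_{y-1}+J_{y+1}\big)\le12\lambda|Y|.$$

It follows that $\|X\|_F^2\le(100+144)\lambda^2|Y|$, while $|\operatorname{tr}X|\ge\lambda|Y|$. Therefore $2r\ge|Y|/244\ge n/(2440\,b^2)$. □

## E.2 Short routes

We count sign patterns, as Alon et al. (1985) did to bound the sign-rank of matrices. We need two published results.

- **Warren (1968).** If $m\ge k$, then $m$ real polynomials of degree at most $d$ in $k$ variables attain at most $(4edm/k)^k$ sign vectors in $\{-,+\}^m$.
- **Ruzsa and Szemerédi (1978).** There are graphs with $n$ vertices and $n^{2-o(1)}$ edges in which every edge lies in exactly one triangle.

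A *cycle of length $k\ge2$* in a family of triples consists of distinct points $v_1,\dots,v_k$ and distinct triples $T_1,\dots,T_k$ with $v_i,v_{i+1}\in T_i$, where indices are taken modulo $k$.

**Lemma 3.** *Let $L\ge2$. Suppose that $m\ge1$ triples on $n$ points contain no cycle of length at most $L+1$. Then there is an environment with $n$ states in which any map that gives every task at distance two an ascending route of length at most $L$ has asymmetry greater than $m/(16n)$.*

*Proof.* Turn each triple into a one-way triangle, in either of its two orientations. Join the connected components by two-way edges, arranged as a tree on the components. This gives $2^m$ environments.

Consider a triangle $a\to b\to c\to a$. A simple path from $a$ to $c$ that avoids $b$ uses neither an edge of this triangle nor an edge between components. If it had length at most $L$, a shortest chain of other triples connecting $a$ to $c$ would form, together with $\{a,b,c\}$, a cycle of length at most $L+1$. So $c$ is at distance two from $a$, and every ascending route of length at most $L$ passes through $b$. The same holds for the two rotated tasks.

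All three inequalities (3) therefore hold. With $\Omega=K-K^T$, their sum is

$$\Omega(a,b)+\Omega(b,c)+\Omega(c,a)>0.\tag{20}$$

The opposite orientation forces the opposite sign.

Let $r$ be the least number such that each of the $2^m$ environments has a suitable map of asymmetry at most $r$. It is finite, since the directed distance is a suitable cost, and (20) shows that $r\ge1$. The symmetric part of (6) cancels in $\Omega$. The left-hand sides of (20) are thus $m$ quadratic polynomials in the $2nr$ entries of the $u_i$ and $v_i$, and they attain all $2^m$ sign vectors.

Put $z=m/(2nr)$. Either $z<1$, or Warren's bound gives $2^z\le8ez$. In both cases $z<8$. Hence $r>m/(16n)$, and some environment requires this asymmetry. □

**Theorem 6.** *There is an absolute constant $c>0$ such that, for all integers $n\ge3$ and $L\ge2$, some environment with $n$ states has the following property. Any map that gives every task at distance two an ascending route of length at most $L$ has asymmetry at least $c\,n^{1/L}$. For $L=2$, there are environments in which the asymmetry must be at least $n^{1-o(1)}$.*

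*Proof.* Put $\varepsilon=1/100$, and include each triple independently with probability $p=\varepsilon n^{-2+1/L}$. The expected number of triples is at least $\varepsilon n^{1+1/L}/27$. The expected number of cycles of length at most $L+1$ is at most

$$\sum_{k=2}^{L+1}n^{2k}p^k\le2\varepsilon^2n^{1+1/L}.$$

Delete one triple from each such cycle. For some outcome, at least $(\varepsilon/27-2\varepsilon^2)\,n^{1+1/L}$ triples remain. The constant is positive, so Lemma 3 gives the first claim.

The triangles of a Ruzsa–Szemerédi graph form $n^{2-o(1)}$ triples. A cycle of length two or three among them would place some edge in two triangles. Lemma 3 with $L=2$ therefore gives the second claim. □
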